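# Minimax Extrapolation of a Bivariate Density from an Arbitrary Truncation Region

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is observed only inside a known subset of the unit square, and the log density has the form $\mathbf f(x)+\mathbf g(y)+\theta xy$. This work determines how accurately the density can be recovered over the entire square. The observable region may be any Borel set of positive area.

When $\theta$ is bounded and $\mathbf f,\mathbf g$ lie in Hölder balls of order greater than $1/4$, the minimax risk for every linear functional of the log density is given by a modulus of continuity, up to constants that do not depend on the region, the functional or the sample size. This fails when the two orders are equal and below $1/4$. For Sobolev balls of positive integer order, a similar formula gives the minimax integrated mean squared error over the square.

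We also characterize, up to constants, the error bounds for a linear functional that can be met with fixed probability when the Hölder orders are known only to lie in a finite set of values above $1/4$. For a family of regions with a cusp the rates are explicit, and ignorance of the orders can cost a power of the sample size.

**Keywords:** Truncated data; extrapolation; minimax risk; modulus of continuity; bandwidth selection.

## 1 Introduction

How accurately can a density be recovered in places where it cannot be sampled? A survey of quasars records redshift $X$ and absolute magnitude $Y$, but only for objects whose apparent brightness lies between two limits. The data occupy an irregular region $\mathcal A$, while the evolution of the luminosity function concerns the whole rectangle.

Lynden-Bell (1971), Woodroofe (1985) and Efron and Petrosian (1999) studied estimation of the distribution function when $X$ and $Y$ are independent. Schafer (2006) allowed dependence by modelling the density as

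$$\log h(x,y)=\mathbf f(x)+\mathbf g(y)+\theta xy, \tag{1}$$

and asked how to estimate $h$ both on $\mathcal A$ and beyond it. His limit theory holds the bandwidths fixed, and his cross-validation criterion measures error only on $\mathcal A$. He found the fit undersmoothed outside $\mathcal A$ and left the choice of varying bandwidths open.

Lee et al. (2015) obtained univariate rates for multiplicative densities under regularity conditions on the support. Bertin et al. (2023) and Bertin and Klutchnikoff (2026) treat complicated domains, but estimate an unstructured density at points of the domain itself.

A natural way to handle all regions at once is the modulus of continuity of Donoho and Liu (1991). It gives the minimax risk for linear functionals over convex sets of densities, and over convex sets of Gaussian means (Donoho, 1994). Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) give extensions. These results do not cover (1), where it is the *log* densities that form a convex set. The Gaussian approximation of Nussbaum (1996) concerns a regular univariate problem and needs smoothness above $1/2$.

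Our main result is that the modulus remains the correct answer for bounded convex classes of log densities with smoothness above $1/4$, with constants that do not depend on the region (Theorem 2). The threshold cannot be lowered (Theorem 6). For Hilbert balls among these classes we also obtain the integrated risk over the entire square (Theorem 3).

These results show what bandwidth selection can achieve (Theorems 4 and 5). For example, suppose that $\mathcal A$ ends in a quadratic cusp, one of $\mathbf f,\mathbf g$ has Hölder order 1, and the other has order 2. The minimax integrated mean squared error is of order $n^{-5/9}$ if we know which component is smoother. It is of order $n^{-3/7}$ if we do not.

Section 2 builds the basic estimator. Section 3 derives the risks and the criterion for adaptation. Section 4 works out two families of regions, and Section 5 lists what remains open.

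## 2 The Model

Let $Q=[0,1]^2$, let $\mathcal A\subset Q$ be a known Borel set of positive area, and let $U$ be the uniform distribution on $\mathcal A$. The population density is $h=e^\ell/\int_Qe^\ell$. We observe independent $Z_1,\dots,Z_n$ from the law $P_\ell$ whose density with respect to $U$ is

$$p_\ell=e^\ell\Big/\int e^\ell\,dU .$$

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(U)$, and put $\|g\|_{\mathcal A}=\|g-\int g\,dU\|$.

For $s>0$ and $k=\lceil s\rceil-1$, let $\|u\|_s$ be the largest of the supremum norms of $u,\dots,u^{(k)}$ on $[0,1]$ and the Hölder constant of $u^{(k)}$ with exponent $s-k$. Model (1) corresponds to

$$\mathcal F(s,t)=\{u(x)+v(y)+\theta xy:\ \|u\|_s\le B,\ \|v\|_t\le B,\ |\theta|\le B\},$$

where $B>0$ is known. These classes shrink as $s$ or $t$ increases. Most of the argument uses only the following property.

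**Definition.** A convex class $\mathcal F$ of Borel functions on $Q$ has *order* $\sigma$, with constant $B_0$, if:

1. $|\ell|\le B_0$ for all $\ell\in\mathcal F$.
2. For each integer $d\ge1$ there is a linear space $V_d$ of bounded Borel functions, of dimension at most $d$ and containing the constants, such that every $\ell\in\mathcal F$ is uniformly within $B_0d^{-\sigma}$ of a member of $V_d$.

The class $\mathcal F(s,t)$ has order $\min(s,t,1)$. For $d\ge2$, take the span of $xy$ and the indicators of $\lfloor d/2\rfloor$ equal strips in each direction.

Through Section 3.2, $\mathcal F$ has order $\sigma>1/4$, and $c,C$ denote positive constants that depend **only on $B_0$ and $\sigma$**.

The obvious procedure is to fit $\ell$ well on $\mathcal A$ and read off the fit elsewhere. But a function can be small on $\mathcal A$ and large outside it. We instead approximate each target by an integral

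$$\Lambda_\psi(\ell)=\int\psi\,\log p_\ell\,dU ,$$

where $\psi$ plays the part of a kernel fitted to the region. Since $\psi$ may be very large on a small set, we need to estimate $\Lambda_\psi$ with an error controlled by $\|\psi\|$ alone.

We use a pilot estimate followed by linear and quadratic corrections. That scheme and the number $1/4$ come from the theory of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996; Robins et al., 2008). The work here is to remove all regularity conditions on $\psi$ and $U$.

### 2.1 The Pilot Estimate

The cubic remainder requires a bound in $L^6(U)$. We obtain one by using comparison sets, in the manner of Yatracos (1985), at all resolutions simultaneously.

**Lemma 1.** *There is an estimator $\widehat\ell\in\mathcal F$ such that, for all $\ell\in\mathcal F$,*

$$\mathrm E_\ell\int(\log p_\ell-\log p_{\widehat\ell})^6\,dU\le C/n .$$

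*Proof.* The functions $\log p_\ell$ are bounded by $2B_0$ and lie within $B_0d^{-\sigma}$ of $V_d$. For $j\ge0$, take $d$ of order $2^{j/\sigma}$ and cover a ball of $V_d$. This gives a uniform $2^{-j}$-net $\mathcal N_j$ for these functions with $\log|\mathcal N_j|\le C(j+1)2^{j/\sigma}$.

Let $\mathcal D_j$ consist of the sets $\{\lambda_1-\lambda_2>3\cdot2^{-j}\}$ with $\lambda_1,\lambda_2\in\mathcal N_j$. Choose $H_j=C(j+1)2^{j/\sigma}$ so that $H_j\ge j+1$ and $|\mathcal D_j|\le e^{H_j}$. With $P_n$ the empirical measure, define

$$R(\ell)=\sup_{j\ge0}\ \max_{D\in\mathcal D_j}\ \frac n{H_j}\Big(\sqrt{P_n(D)}-\sqrt{P_\ell(D)}\Big)^2 .$$

The Kullback–Leibler divergence between Bernoulli laws with means $q$ and $q'$ is at least $(\sqrt q-\sqrt{q'})^2$. Chernoff's inequality and a union bound therefore give

$$\Pr\nolimits_\ell\{R(\ell)>1+x\}\le2\sum_je^{-xH_j},\qquad x>0.$$

Hence $\mathrm E_\ell R(\ell)\le C$.

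The $j$th term of $R$ is at most $n/H_j$, so $R$ is continuous in the uniform norm. Let $\widehat\ell$ be the first member of a fixed countable dense subset of $\mathcal F$ with $R(\widehat\ell)<\inf_{\mathcal F} R+1$.

Put $\lambda=\log p_\ell-\log p_{\widehat\ell}$ and $\delta=2^{-j}$. Form $D\in\mathcal D_j$ from net points for $\log p_\ell$ and $\log p_{\widehat\ell}$. Then

$$\{\lambda>5\delta\}\subset D\subset\{\lambda>\delta\}.$$

Thus $P_\ell(D)\ge e^\delta P_{\widehat\ell}(D)$, and

$$\frac{\delta^2}4P_{\widehat\ell}(D)\le\Big(\sqrt{P_\ell(D)}-\sqrt{P_{\widehat\ell}(D)}\Big)^2\le\frac{2(2R(\ell)+1)H_j}n .$$

The same argument applies to $-\lambda$. Both densities are at least $e^{-2B_0}$, so

$$U\{|\lambda|>5\cdot2^{-j}\}\le C(R(\ell)+1)4^jH_j/n .$$

Since $|\lambda|\le4B_0$, summing over levels gives

$$\int\lambda^6\,dU\le\frac{C(R(\ell)+1)}n\sum_{j\ge0}(j+1)2^{-j(4-1/\sigma)} .$$

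The series converges because $\sigma>1/4$. □

### 2.2 Controlling the Boundary Effect

The quadratic correction projects onto $V_d$. On an irregular region the projection kernel can be arbitrarily large at poorly supported points. Lowering the weights on a small set prevents this. The next lemma is a version for measures of the reweighting theorem for matrices of Cohen et al. (2015).

**Lemma 2.** *Let $\psi\in L^2(U)$ be finite and nonnegative, and let $N>0$. There is a function $w$ with $0\le w\le\psi$ and $U\{w<\psi\}\le d/N$ such that*

$$w(z)g(z)^2\le N\int wg^2\,dU\qquad\text{for all }z\text{ and all }g\in V_d. \tag{2}$$

*Proof.* Let $\mathbf b(z)$ be the vector of basis functions of $V_d$. It never vanishes, since $V_d$ contains the constants. For $\eta>0$ set

$$\mathbf M_\eta(w)=\eta\mathbf I+\int w\,\mathbf b\mathbf b^TdU,\qquad F_\eta(w)=\min\Big\{\psi,\ \frac N{\mathbf b^T\mathbf M_\eta(w)^{-1}\mathbf b}\Big\}.$$

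The map $F_\eta$ is increasing in both $w$ and $\eta$. Its iterates starting from $\psi$ decrease to a limit $w_\eta$, which is a fixed point by dominated convergence. Also $w_\eta$ is increasing in $\eta$.

Write $\mathbf M=\mathbf M_\eta(w_\eta)$. The function $w_\eta\mathbf b^T\mathbf M^{-1}\mathbf b$ is at most $N$, and equals $N$ where $w_\eta<\psi$. Its integral is $\operatorname{tr}(\mathbf I-\eta\mathbf M^{-1})\le d$. Hence $U\{w_\eta<\psi\}\le d/N$.

For $g=\mathbf a^T\mathbf b$, the Cauchy–Schwarz inequality gives

$$w_\eta g^2\le N\Big(\eta|\mathbf a|^2+\int w_\eta g^2\,dU\Big).$$

Take $w=\lim_{\eta\downarrow0}w_\eta$. Then (2) holds, and $\{w<\psi\}$ is the increasing union of the sets $\{w_\eta<\psi\}$. □

### 2.3 The Iterative Construction

The weight removed by Lemma 2 cannot be ignored. It lives on a smaller set, however, where a coarser approximation suffices. We therefore apply the lemma repeatedly with decreasing dimension.

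**Theorem 1.** *Let $\mathcal F$ have order $\sigma>1/4$. For every region $\mathcal A$, every $n$ and every $\psi\in L^2(U)$, there is an estimator with*

$$\sup_{\ell\in\mathcal F}\mathrm E_\ell\big(\widehat\Lambda_\psi-\Lambda_\psi(\ell)\big)^2\le C\|\psi\|^2/n .$$

*Proof.* Treating positive and negative parts separately, assume $\psi\ge0$. With fewer than four observations the estimator zero suffices. Otherwise split the sample. After changing $C$, we may suppose that there are two independent samples of size $n\ge2$.

Compute $\widehat\ell$ from the first sample and condition on it. Write $\widehat p=p_{\widehat\ell}$ and

$$\lambda=\log(p_\ell/\widehat p),\qquad\Delta=e^\lambda-1,\qquad\Gamma=n^{-1/2}+\|\lambda^3\| .$$

Lemma 1 gives $\mathrm E\,\Gamma^2\le C/n$. Since $\lambda$ is bounded, Taylor's formula and the Cauchy–Schwarz inequality give

$$\Big|\Lambda_\psi(\ell)-\int\psi\big(\log\widehat p+\Delta-\tfrac12\Delta^2\big)dU\Big|\le C\|\psi\|\Gamma. \tag{3}$$

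*The kernel.* Fix $\alpha$ with $1/(4\sigma)<\alpha<1$. Put $J=\lceil\log_2n\rceil$ and $\psi_J=\psi$. For $j=J,\dots,1$, apply Lemma 2 to $\psi_j$ with

$$d_j=\lceil2^{\alpha j}\rceil,\qquad N_j=nd_j2^{1-j}.$$

Call the resulting weight $w_j$, and set $\psi_{j-1}=\psi_j-w_j$. Then

$$\psi=\psi_0+\sum_{j=1}^Jw_j,\qquad U\{\psi_j>0\}\le2^j/n\quad(0\le j\le J). \tag{4}$$

Let $\Pi_j(z,z')=\sum_i\varphi_i(z)\varphi_i(z')$, where the $\varphi_i\in V_{d_j}$ form an orthonormal basis for the image of $V_{d_j}$ in $L^2(w_j\,dU)$. Define positive semidefinite kernels on $L^2(U)$ by

$$K_j(z,z')=w_j(z)\Pi_j(z,z')w_j(z'),\qquad K=\sum_jK_j .$$

Taking $g=\Pi_j(z,\cdot)$ in (2) shows that $w_j(z)\Pi_j(z,z)\le N_j$. By symmetry and the inequality $2a^2b^2\le a^3b+ab^3$ for $a,b\ge0$, the Hilbert–Schmidt norm satisfies

$$\|K_j\|_{HS}^2\le\int w_j(z)^3\,\Pi_j(z,z)\,dU(z)\le N_j\|\psi\|^2 .$$

As $\alpha<1$, it follows that

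$$\sum_j\|K_j\|_{HS}\le C\sqrt n\,\|\psi\|. \tag{5}$$

*The estimator.* From the second sample form the signed measures $\nu_i=\delta_{Z_i}/\widehat p(Z_i)-U$. Each has mean $\Delta\,dU$. Set

$$\widehat\Lambda_\psi=\int\psi\log\widehat p\,dU+\frac1n\sum_i\int\psi\,d\nu_i-\frac1{2n(n-1)}\sum_{i\ne k}\iint K\,d\nu_i\,d\nu_k .$$

Its conditional mean is $\int\psi(\log\widehat p+\Delta)\,dU-\frac12\langle K\Delta,\Delta\rangle$.

*The bias.* Choose $g_j\in V_{d_j}$ uniformly within $2B_0d_j^{-\sigma}$ of $\lambda$, and write $\Delta=g_j+r_j$. Then $|g_j|\le C$ and $|r_j|\le C(d_j^{-\sigma}+\lambda^2)$.

Put $\tau_j=\int w_jr_j^2\,dU$. By (4), $\int w_j\,dU\le\|\psi\|(2^j/n)^{1/2}$. Since $2\alpha\sigma>1/2$,

$$\sum_j\tau_j\le\frac{C\|\psi\|}{\sqrt n}\sum_j2^{j/2}d_j^{-2\sigma}+C\int\psi\lambda^4\,dU\le C\|\psi\|\Gamma. \tag{6}$$

The difference $\int w_j\Delta^2dU-\langle K_j\Delta,\Delta\rangle$ is the squared distance from $\Delta$ to $V_{d_j}$ in $L^2(w_j\,dU)$, so it lies in $[0,\tau_j]$. Also, (4) gives $\int\psi_0\Delta^2dU\le C\|\psi\|/\sqrt n$. Together with (3) and (6), these bound the conditional bias by $C\|\psi\|\Gamma$.

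*The variance.* The densities are bounded above and below. Hoeffding's variance formula for a $U$-statistic therefore bounds the conditional variance by

$$C\Big(\frac{\|\psi\|^2+\|K\Delta\|^2}n+\frac{\|K\|_{HS}^2}{n^2}\Big).$$

Now $K_j\Delta=w_jg_j+K_jr_j$ almost everywhere, and $|\sum_jw_jg_j|\le C\psi$. Because $K_j$ is positive semidefinite,

$$\|K_jr_j\|^2\le\|K_j\|_{HS}\langle K_jr_j,r_j\rangle\le\|K_j\|_{HS}\,\tau_j .$$

The Cauchy–Schwarz inequality, (5) and (6) give

$$\Big(\sum_j\|K_jr_j\|\Big)^2\le C\|\psi\|^2\sqrt n\,\Gamma.$$

The conditional variance is thus at most $C\|\psi\|^2(1+\sqrt n\,\Gamma)/n$. Add the squared bias and average over the first sample. □

**Remark 1.** The proof uses neither the dimension of $Q$ nor the uniformity of $U$. Theorem 1, and Theorem 2 below, hold for any known probability measure $U$ on any measurable space. This covers known selection functions and additive models in more than two variables.

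## 3 Inference and Bandwidth Selection

The lower bounds rest on a standard calculation. If $\ell$ and $\ell+g$ are bounded by $B_0$, the Kullback–Leibler divergence of $P_\ell$ from $P_{\ell+g}$ equals $\log\mathrm E_\ell\exp(g-\mathrm E_\ell g)$, which is at most $C\|g\|_{\mathcal A}^2$. By Pinsker's inequality there is $c_0\in(0,1/2]$ such that

$$\|g\|_{\mathcal A}\le c_0n^{-1/2}\quad\Longrightarrow\quad\mathrm{TV}(P_\ell^n,P_{\ell+g}^n)\le1/2. \tag{7}$$

When two laws are this close, any estimator errs under one of them, with probability at least $1/4$, by at least half the distance between their target values.

### 3.1 The Risk at a Point

For a linear functional $T$, define the modulus

$$\omega(\epsilon)=\sup\{T(g):\ g\in\mathcal F-\mathcal F,\ \|g\|_{\mathcal A}\le\epsilon\}. \tag{8}$$

The principal example is the centered log density

$$T_z(\ell)=\ell(z)-\int\ell\,dU$$

at a point $z\in Q$, which need not belong to $\mathcal A$. Other examples are $\theta$ and the log ratio of the density at two points.

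**Theorem 2.** *Let $\mathcal F$ have order $\sigma>1/4$. For every region $\mathcal A$, every linear functional $T$ and every $n$,*

$$c\,\omega(n^{-1/2})^2\le\inf_{\widehat T}\sup_{\ell\in\mathcal F}\mathrm E_\ell\big(\widehat T-T(\ell)\big)^2\le C\,\omega(n^{-1/2})^2 .$$

*Proof.* Write $\epsilon=n^{-1/2}$ and $\omega=\omega(\epsilon)$. If $g=\ell'-\ell$ is allowed in (8), then $\ell+c_0g\in\mathcal F$ by convexity. Applying (7) gives the lower bound.

For the upper bound assume $\omega<\infty$. We use the duality of Donoho (1994). Let $|g|_*$ be the Minkowski functional of $\mathcal F-\mathcal F$ on its linear span, and let $L_0^2(U)$ be the space of functions in $L^2(U)$ with mean zero. On pairs $(g,f)$ with $f\in L^2_0(U)$, consider the seminorm

$$\omega\max\{|g|_*,\|f\|/\epsilon\}.$$

By (8), it dominates the functional $(g,\,g-\int g\,dU)\mapsto T(g)$. Extend this functional to all pairs by the Hahn–Banach theorem. Its restriction to the second coordinate is represented by some $\psi\in L^2_0(U)$, and

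$$\|\psi\|\le\omega/\epsilon,\qquad|T(g)-\langle\psi,g\rangle|\le\omega\quad\text{for }g\in\mathcal F-\mathcal F .$$

Since $\psi$ has mean zero, $\Lambda_\psi(\ell)=\langle\psi,\ell\rangle$. Fix $\ell_*\in\mathcal F$ and take

$$\widehat T=\widehat\Lambda_\psi+T(\ell_*)-\langle\psi,\ell_*\rangle.$$

Theorem 1 bounds its mean squared error by $C\omega^2$. □

**Remark 2.** Schafer (2006) normalizes the density over $\mathcal A$. On the log scale, and apart from a known constant, that target is $T_z(\ell)+\Lambda_1(\ell)$. Theorem 1 estimates the second term with mean squared error at most $C/n$.

### 3.2 The Risk over the Entire Square

Suppose now that $\mathcal F$ is the unit ball of a separable Hilbert space $\mathcal H$. An example is model (1) under the Sobolev constraint

$$\|u\|_{H^s}^2+\|v\|_{H^t}^2+\theta^2\le B^2,$$

with integers $s,t\ge1$. This class has order $1/2$, because it lies in a Hölder class $\mathcal F(1/2,1/2)$.

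Let $\|\cdot\|_Q$ be the norm of $L^2(Q)$, and put $Lg=g-\int_Qg$. Define $\Omega(\epsilon)^2$ as the supremum of $\sum_i\|Lg_i\|_Q^2$ over all finite families satisfying

$$\sum_i\|g_i\|_{\mathcal H}^2\le1,\qquad\Big\|\sum_ia_ig_i\Big\|_{\mathcal A}\le\epsilon|\mathbf a|\quad\text{for all }\mathbf a. \tag{9}$$

For Gaussian linear models, related characterizations are given by Juditsky and Nemirovski (2018) and Pathak et al. (2024). Theorem 1 lets us carry the upper bound over to truncated densities.

**Theorem 3.** *Let $\mathcal F$ be such a Hilbert ball, of order $\sigma>1/4$. For every region $\mathcal A$ and every $n$,*

$$c\,\Omega(n^{-1/2})^2\le\inf_{\widehat h}\sup_{\ell\in\mathcal F}\mathrm E_\ell\|\widehat h-h\|_Q^2\le C\,\Omega(n^{-1/2})^2 .$$

*Proof.* An estimate of $L\ell$ can be clipped to $[-2B_0,2B_0]$, exponentiated and normalized. An estimate of $h$ can be clipped to $[e^{-2B_0},e^{2B_0}]$, and its logarithm centered. Each conversion multiplies the error by at most $C$, so we may take $L\ell$ as the target. Put $\epsilon=n^{-1/2}$.

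*Lower bound.* An orthogonal transformation of the family $(g_i)$ preserves both (9) and $\sum_i\|Lg_i\|_Q^2$. We may therefore assume that the $g_i$ are orthogonal in $\mathcal H$. Then $\sum_ia_ig_i\in\mathcal F$ whenever all $|a_i|\le1$.

By (9), the Fisher information of the sample for $\mathbf a$ is at most $C\mathbf I$. The prior density $\prod_i\cos^2(\pi a_i/2)$ has information $\pi^2\mathbf I$. The van Trees inequality (Gill and Levit, 1995) then bounds the Bayes risk for any $\mathbf q^T\mathbf a$ below by $|\mathbf q|^2/(C+\pi^2)$. Take $q_i=Lg_i(z)$ and integrate over $z$.

*Upper bound.* Define $S:\mathcal H\to L_0^2(U)$ by $Sg=g-\int g\,dU$. A finite rank operator $\Psi:L_0^2(U)\to L^2(Q)$ can be written $\Psi f=\sum_k\langle\psi_k,f\rangle e_k$ with orthonormal $e_k$. By Theorem 1, the estimator $\sum_k\widehat\Lambda_{\psi_k}e_k$ has risk at most

$$C\big(\|L-\Psi S\|_{op}^2+\epsilon^2\|\Psi\|_{HS}^2\big)=C\sup_\Sigma\Phi(\Psi,\Sigma).$$

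Here $\Sigma$ ranges over positive operators on $\mathcal H$ with trace at most one, and

$$\Phi(\Psi,\Sigma)=\operatorname{tr}\big[(L-\Psi S)\Sigma(L-\Psi S)^*\big]+\epsilon^2\|\Psi\|_{HS}^2 .$$

The set of such $\Sigma$ is convex and weak-star compact. The operator $L$ is compact because $\mathcal F$ is totally bounded in the uniform norm. Hence $\Phi$ is affine and weak-star continuous in $\Sigma$. It is convex and continuous in $\Psi$. By the minimax theorem (Sion, 1958), it suffices to find, for each $\Sigma$, a $\Psi$ with $\Phi(\Psi,\Sigma)\le\Omega(\epsilon)^2$.

Diagonalizing $\Sigma^{1/2}S^*S\Sigma^{1/2}$ gives $\Sigma=\sum_if_i\otimes f_i$, where the $Sf_i$ are orthogonal and $\sum_i\|f_i\|_{\mathcal H}^2\le1$. Only finitely many indices have $\|Sf_i\|>\epsilon$. Let $\Psi$ send these $Sf_i$ to $Lf_i$ and vanish on their orthogonal complement. Then

$$\Phi(\Psi,\Sigma)=\sum_i\|Lg_i\|_Q^2,\qquad g_i=\min\{1,\epsilon/\|Sf_i\|\}\,f_i .$$

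Every finite subfamily of the $g_i$ satisfies (9). □

### 3.3 Bandwidth Selection

The preceding estimators depend on the assumed smoothness. Fix a finite set $\mathcal S$ of pairs $a=(s,t)$ with $s,t>1/4$, and let $a\wedge b$ denote the coordinatewise minimum. Fix a linear functional $T$ that is bounded on each $\mathcal F(a\wedge b)$. Write $\omega_a$ for its modulus over $\mathcal F(a)$ at $n^{-1/2}$.

Call a family of tolerances $(\rho_a)$ *attainable* if a single estimator satisfies

$$\Pr\nolimits_\ell\{|\widehat T-T(\ell)|\le\rho_a\}\ge4/5\qquad\text{for all }a\in\mathcal S,\ \ell\in\mathcal F(a).$$

The next criterion is of the kind introduced for Gaussian models by Cai and Low (2005, 2006). The selection rule follows Kerkyacharian et al. (2001).

**Theorem 4.** *There are $c,C>0$, depending only on $\mathcal S$ and $B$, such that for every $\mathcal A$, $T$ and $n$:*

1. *If $(\rho_a)$ is attainable, then $\rho_a+\rho_b\ge c\,\omega_{a\wedge b}$ for all $a,b\in\mathcal S$.*
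2. *If $\rho_a+\rho_b\ge C\,\omega_{a\wedge b}$ for all $a,b\in\mathcal S$, then $(\rho_a)$ is attainable.*

*Proof.* Let $g$ be allowed in the definition of $\omega_{a\wedge b}$. Then $c_0g=u+v+\theta xy$ belongs to $\mathcal F(a\wedge b)$. Assign each of $u,v$ to whichever of $a,b$ requires less smoothness of it, and assign $\theta xy$ to $a$. This writes $c_0g=\ell-\ell'$ with $\ell\in\mathcal F(a)$ and $\ell'\in\mathcal F(b)$.

By (7), the events that $\widehat T$ meets its tolerance for $\ell$ and for $\ell'$ have $P_\ell^n$-probabilities at least $4/5$ and $3/10$. They must intersect, so $c_0T(g)\le\rho_a+\rho_b$. This proves the first claim.

For each $e$ of the form $a\wedge b$, let $\widehat T_e$ be the estimator of Theorem 2 for $\mathcal F(e)$. By Chebyshev's inequality there is $D$, depending only on $\mathcal S$ and $B$, such that with probability at least $4/5$,

$$|\widehat T_e-T(\ell)|\le D\omega_e\quad\text{for all }e\text{ with }\ell\in\mathcal F(e). \tag{10}$$

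Call $b\in\mathcal S$ acceptable if $|\widehat T_b-\widehat T_{b\wedge b'}|\le2D\omega_{b\wedge b'}$ for all $b'\in\mathcal S$. Select an acceptable $\widehat b$ with the least tolerance and report $\widehat T_{\widehat b}$. Report zero if none exists.

If $\ell\in\mathcal F(a)$ and (10) holds, then $a$ is acceptable, since $\omega_a\le\omega_{a\wedge b'}$. Thus $\rho_{\widehat b}\le\rho_a$. Comparing with $\widehat T_{a\wedge\widehat b}$ gives

$$|\widehat T_{\widehat b}-T(\ell)|\le3D\,\omega_{a\wedge\widehat b}\le6D\rho_a/C .$$

Take $C=6D$. □

**Remark 3.** If $\mathcal S$ is totally ordered, then $\rho_a=C\omega_a$ is attainable on every region. This includes the case in which $\mathbf f$ and $\mathbf g$ share one unknown smoothness. Difficulty can arise only when the two orders vary separately.

## 4 Results

### 4.1 Regions with a Cusp

For $\gamma\ge1$ let

$$\mathcal A_\gamma=\{(x,y)\in Q:\ |y-x|\le x^\gamma/2\}.$$

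The two truncation limits meet at an angle when $\gamma=1$ and tangentially when $\gamma>1$. We consider the whole density, and also the log ratio $T(\ell)=\ell(0,1)-\ell(1,0)$ between the two unobservable corners. Constants in this subsection may depend on $\gamma,s,t$ and $B$.

**Theorem 5.** *Let $m=\min(s,t)>1/4$ and $M=\max(s,t)$. On $\mathcal A_\gamma$, the minimax root mean squared error for $T$ over $\mathcal F(s,t)$ is of order*

$$n^{-m/(2m+\gamma+1)}+n^{-M/(2M+3\gamma-1)}. \tag{11}$$

*The minimax value of $\mathrm E\|\widehat h-h\|_Q^2$ is of order*

$$n^{-2m/(2m+1)}+n^{-(2m+1)/(2m+\gamma+1)}+n^{-(2M+1)/(2M+3\gamma-1)}, \tag{12}$$

*except that when $\gamma=1+1/(2m)$ the upper bound has an additional factor $1+\log n$. Over $\mathcal F(s,t)\cup\mathcal F(t,s)$, both statements hold with $M$ replaced by $m$.*

*Proof.* Put

$$\epsilon=n^{-1/2},\qquad \delta_1=n^{-1/(2m+\gamma+1)},\qquad \delta_2=n^{-1/(2M+3\gamma-1)}.$$

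*A chain of squares.* Let $x_0=1$, $x_{j+1}=x_j-2^{-\gamma-2}x_j^\gamma$ and $I_j=(x_{j+1},x_j]$. The interval $I_j\cup I_{j+1}$ lies in $[x_j/2,x_j]$ and has length at most $(x_j/2)^\gamma/2$. Its square is therefore contained in $\mathcal A_\gamma$. Our upper bounds use only these squares, so by symmetry we may assume $s=m$ and $t=M$.

Let $g=u+v+\theta xy$ be allowed in (8). Subtract a constant from $v$ so that $\int g\,dU=0$. On $I_0^2$, the function $xy$ has positive $L^2$ distance from the additive functions. Hence $|\theta|\le C\epsilon$ and $\int_{\mathcal A_\gamma}(u+v)^2\le C\epsilon^2$.

Let $u_j,v_j$ be the means of $u,v$ on $I_j$, and let $\bar v$ equal $v_j$ on $I_j$. Move a constant between $u$ and $v$ so that $v_0=0$. Integrating over the squares $I_j^2$ gives

$$\int_0^1x^\gamma\big[(u+\bar v)^2+(v-\bar v)^2\big](x)\,dx\le C\epsilon^2. \tag{13}$$

Next, $v_{j+1}-v_j=(u_{j+1}+v_{j+1})-(u_{j+1}+v_j)$. Integrating over $I_{j+1}^2$ and $I_{j+1}\times I_j$ gives $\sum_j|I_j|^2(v_{j+1}-v_j)^2\le C\epsilon^2$. Also $|I_j|^{-2}\le C\int_{I_j}\xi^{-3\gamma}d\xi$. The Cauchy–Schwarz inequality now yields

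$$|\bar v(x)|\le C\epsilon\,x^{(1-3\gamma)/2}. \tag{14}$$

*Pointwise bounds.* Given $x\in[0,1]$ and $\delta\in(0,1]$, put $\xi=x\vee\delta$ and $I=[\xi-\delta/2,\xi]$. Approximate $u$ and $v$ by their Taylor polynomials at $x$. The value at $x$ of a polynomial of bounded degree is at most a constant times its root mean square on $I$. Hence (13) gives

$$|u(x)|\le C\Big(\delta^m+\frac{\epsilon}{\sqrt{\delta\xi^\gamma}}+\sup_I|\bar v|\Big),\qquad|v(x)|\le C\Big(\delta^M+\frac{\epsilon}{\sqrt{\delta\xi^\gamma}}+\sup_I|\bar v|\Big). \tag{15}$$

Taking $\delta=\delta_2$ in the second bound and using (14) shows that $\sup|v|\le C\delta_2^M$. The same bound holds for $\bar v$, so (14) remains true with $x\vee\delta_2$ in place of $x$.

Now take $\delta=\{n(x\vee\delta_1)^\gamma\}^{-1/(2m+1)}$ in (15), so that $\xi=x\vee\delta_1$. We obtain $|u(x)|+|v(x)|\le Ce_n(x)$, where

$$e_n(x)=\{n(x\vee\delta_1)^\gamma\}^{-m/(2m+1)}+n^{-1/2}(x\vee\delta_2)^{(1-3\gamma)/2}.$$

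The modulus of $T_{(x,y)}$ is therefore at most $C\{e_n(x)+e_n(y)\}$.

*Upper bounds.* Since $T=T_{(0,1)}-T_{(1,0)}$ and $e_n\le\delta_1^m+\delta_2^M$, Theorem 2 gives the upper bound in (11).

For (12), estimate $T_z$ at the points of a fine grid and extend the estimate as a step function. The class is equicontinuous, so the discretization error can be made negligible. Clip, exponentiate and normalize as in Theorem 3. The resulting risk is at most $C\int_0^1e_n^2$. Direct integration gives (12), with the logarithm when $2m\gamma=2m+1$.

The upper bounds for the union follow because it lies in $\mathcal F(m,m)$.

*Lower bounds.* Let $\phi$ be smooth, with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Put $\phi_\delta=\phi(\cdot/\delta)$, so that $\|\delta^r\phi_\delta\|_r\le C$ for $r\in\{m,M\}$ and $\delta\le1$. On $\mathcal A_\gamma$, both $\phi_\delta(x)$ and $\phi_\delta(y)$ vanish unless $x\le2\delta$. Therefore

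$$\|\phi_\delta(x)\|^2+\|\phi_\delta(y)\|^2\le C\delta^{\gamma+1},\qquad\|\phi_\delta(x)-\phi_\delta(y)\|^2\le C\delta^{3\gamma-1}.$$

For small $c$, (7) applies to each of the following pairs:

1. Zero and $c\delta_1^m\phi_{\delta_1}$, the latter placed in the rougher coordinate.
2. Zero and $c\delta_2^M\{\phi_{\delta_2}(x)-\phi_{\delta_2}(y)\}$.
3. $c\delta^m\phi_\delta(x)\in\mathcal F(m,M)$ and $c\delta^m\phi_\delta(y)\in\mathcal F(M,m)$, with $\delta=n^{-1/(2m+3\gamma-1)}$.

A pair of width $\delta$ and height of order $\delta^r$ is separated by order $\delta^r$ in $T$, and by order $\delta^{2r+1}$ in squared $L^2(Q)$ distance between densities. The first two pairs give (11) and the last two terms of (12). The third gives the terms with $M$ replaced by $m$ for the union.

Finally, take $k=\lceil n^{1/(2m+1)}\rceil$ disjoint smooth bumps $g_i$, of width $1/k$ and height $ck^{-m}$, in the rougher coordinate. For small $c$, their combinations with $|a_i|\le1$ lie in $\mathcal F(s,t)$, and they satisfy the second condition in (9). The van Trees argument of Theorem 3 gives a lower bound of order $k^{-2m}$, which is the first term of (12). □

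**Remark 4.** Suppose $s\ne t$. Not knowing which component is smoother costs a power of $n$ for $T$ exactly when $\gamma>1$, and for the integrated risk exactly when $\gamma>1+1/(6m)$. These bounds apply to all estimators, so no search over varying bandwidths can remove the loss.

**Remark 5.** The first term in (11) is the usual rate for a vanishing design density (Gaïffas, 2005). The second arises because, near the tip, a feature of $\mathbf f$ is almost indistinguishable from a feature of $\mathbf g$.

### 4.2 Rough Components

We finish by showing that the smoothness assumption is needed, even for the centered log density at one point.

**Theorem 6.** *Let $0<s<1/4$. For every $n$ there is a region $\mathcal A$, a finite union of squares, on which $T_{(0,0)}$ and $\mathcal F(s,s)$ satisfy*

$$\omega(n^{-1/2})^2\le\frac Cn,\qquad\inf_{\widehat T}\sup_{\ell\in\mathcal F(s,s)}\mathrm E_\ell\big(\widehat T-T_{(0,0)}(\ell)\big)^2\ge c\,n^{-8s/(4s+1)} .$$

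*The constants depend only on $s$ and $B$. Since $8s/(4s+1)<1$, the upper bound of Theorem 2 fails for this class.*

*Proof.* Let $k=\lceil n^{2/(4s+1)}\rceil+1$ and $x_i=i/(k+1)$. Choose $\eta>0$ with $\eta\le1/(2k+2)$ and $\eta^s\le n^{-1/2}$. Let $\mathcal A$ consist of the $3k$ squares of side $\eta$ with lower left corners $(x_i,0)$, $(0,x_i)$ and $(x_i,x_i)$, for $1\le i\le k$.

Take $g$ allowed in (8), and center it under $U$. Then

$$g(x_i,0)+g(0,x_i)-g(x_i,x_i)=g(0,0)-\theta x_i^2 .$$

The oscillation of $g$ on each square is at most $Cn^{-1/2}$, so the left side has root mean square over $i$ at most $Cn^{-1/2}$. The empirical variance of the $x_i^2$ is bounded below. Hence $|\theta|$ and $|g(0,0)|$ are at most $Cn^{-1/2}$, which proves the first claim.

For the second, let $\beta=c_1k^{-s}$ and let $\xi_1,\dots,\xi_k$ be independent uniform signs. On $[x_i,x_i+\eta]$ put

$$u=\log(1+\beta\xi_i),\qquad v=\log(1-\beta\xi_i).$$

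On $[0,\eta]$ put $u=v=\log(1-\beta^2)$. Interpolate linearly between these intervals, and extend constantly after the last. For small $c_1$, the function $\ell=u(x)+v(y)$ belongs to $\mathcal F(s,s)$.

On the $i$th triple of squares, $p_\ell$ takes the values $1+\beta\xi_i$, $1-\beta\xi_i$ and $1$. For every choice of signs,

$$T_{(0,0)}(\ell)=\tfrac23\log(1-\beta^2).$$

Let $\chi^2$ be the divergence of the mixture of the laws $P_\ell^n$ from $U^n$. With $\xi'$ an independent copy of $\xi$,

$$1+\chi^2=\mathrm E\Big(1+\frac{2\beta^2}{3k}\sum_i\xi_i\xi_i'\Big)^n\le\exp\Big(\frac{2n^2\beta^4}{9k}\Big)\le e^{c_1^4}.$$

For small $c_1$, the mixture is within total variation distance $1/2$ of $U^n$, the law corresponding to $\ell=0$. The two target values differ by order $\beta^2$. The minimax risk is therefore at least $c\beta^4$, which has the stated order. □

## 5 Discussion

For bounded convex classes of order above $1/4$, the difficulty of extrapolating from a truncation region is determined, up to constants, by a deterministic extremal problem. Both (8) and (9) can be posed before any data are collected, so they can be used to compare survey designs. The function $\psi$ dual to (8) supplies the amount and shape of smoothing that each target requires.

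Several questions remain. We have not treated the boundary order $1/4$, or the case in which only one component is rougher than that. Theorem 4 covers linear functionals and finitely many smoothness classes, and we have no corresponding criterion for integrated risk on a general region. The constants are not sharp. Finally, the pilot estimate of Lemma 1 uses large nets, and a practical implementation would need a cheaper pilot with the same $L^6$ bound.

## References

Bertin, K. and Klutchnikoff, N. (2026), "A Minimax Theory for Pointwise Density Estimation on Geometrically Complex Domains," arXiv:2611.38359.

Bertin, K., Klutchnikoff, N., and Ouimet, F. (2023), "A New Adaptive Local Polynomial Density Estimation Procedure on Complicated Domains," arXiv:2308.01156.

Bickel, P. and Ritov, Y. (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

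Birgé, L. and Massart, P. (1995), "Estimation of Integral Functionals of a Density," *Ann. Stat.*, 23, 11–29.

Cai, T. and Low, M. (2005), "On Adaptive Estimation of Linear Functionals," *Ann. Stat.*, 33, 2311–2343.

— (2006), "Adaptation under Probabilistic Error for Estimating Linear Functionals," *J. Multivariate Anal.*, 97, 231–245.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015), "Uniform Sampling for Matrix Approximation," *Proc. Innovations in Theoretical Computer Science*, 181–190.

Donoho, D. (1994), "Statistical Estimation and Optimal Recovery," *Ann. Stat.*, 22, 238–270.

Donoho, D. and Liu, R. (1991), "Geometrizing Rates of Convergence, II," *Ann. Stat.*, 19, 633–667.

Efron, B. and Petrosian, V. (1999), "Nonparametric Methods for Doubly Truncated Data," *J. Am. Stat. Assoc.*, 94, 824–834.

Gaïffas, S. (2005), "Convergence Rates for Pointwise Curve Estimation with a Degenerate Design," *Math. Methods Stat.*, 14, 1–27.

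Gill, R. and Levit, B. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Juditsky, A. and Nemirovski, A. (2009), "Nonparametric Estimation by Convex Programming," *Ann. Stat.*, 37, 2278–2300.

— (2018), "Near-Optimality of Linear Recovery in Gaussian Observation Scheme under $\|\cdot\|_2^2$-Loss," *Ann. Stat.*, 46, 1603–1629.

Kerkyacharian, G., Lepski, O., and Picard, D. (2001), "Nonlinear Estimation in Anisotropic Multi-Index Denoising," *Probab. Theory Related Fields*, 121, 137–170.

Laurent, B. (1996), "Efficient Estimation of Integral Functionals of a Density," *Ann. Stat.*, 24, 659–681.

Lee, Y. K., Mammen, E., Nielsen, J., and Park, B. (2015), "Asymptotics for In-Sample Density Forecasting," *Ann. Stat.*, 43, 620–651.

Lynden-Bell, D. (1971), "A Method of Allowing for Known Observational Selection in Small Samples Applied to 3CR Quasars," *Month. Not. Royal Astron. Soc.*, 155, 95–118.

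Nussbaum, M. (1996), "Asymptotic Equivalence of Density Estimation and Gaussian White Noise," *Ann. Stat.*, 24, 2399–2430.

Pathak, R., Wainwright, M., and Xiao, L. (2024), "Noisy Recovery from Random Linear Observations: Sharp Minimax Rates under Elliptical Constraints," *Ann. Stat.*, 52.

Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

Schafer, C. (2006), "Semiparametric Bivariate Density Estimation with Irregularly Truncated Data," Technical Report 842, Department of Statistics, Carnegie Mellon University.

Sion, M. (1958), "On General Minimax Theorems," *Pacific J. Math.*, 8, 171–176.

Woodroofe, M. (1985), "Estimating a Distribution Function with Truncated Data," *Ann. Stat.*, 13, 163–177.

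Yatracos, Y. (1985), "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *Ann. Stat.*, 13, 768–774.
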